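# A Short Proof of the Finite Convergence Criterion for Variational Inequalities on Convex Sets under Augmented Weak Sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a variational inequality on a convex subset of $\mathbb R^n$ whose solution set is nonempty, closed, and augmented weak sharp relative to a given feasible sequence. Zhao, Wang and Zhang proved that the sequence eventually stays in the solution set if and only if the projections of the negative operator values onto the tangent cones tend to zero. We give a simpler proof under the same assumptions. It needs neither the decomposition of a vector along polar cones nor the maximum formula for the norm of a projected gradient. Each implication is obtained by comparing the projection with one other point of the tangent cone.

**Keywords:** variational inequality problem; augmented weak sharpness; tangent cone; finite convergence

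## 1. Introduction

Let $S\subset\mathbb R^n$ and $F:S\to\mathbb R^n$. The variational inequality problem $VIP(F,S)$ asks for a point $\bar x\in S$ with

$$\langle F(\bar x),y-\bar x\rangle\ge 0,\qquad\forall y\in S.$$

Its solution set is written $\bar S$ and is assumed nonempty throughout. A sequence $\{x^k\}\subset S$ *converges finitely* to $\bar S$ if $x^k\in\bar S$ for all large $k$.

Criteria for finite convergence that do not depend on an algorithm go back to Burke and Moré [1], for non-degenerate points, and to Burke and Ferris [2], for weak sharp minima. Marcotte and Zhu [3] carried weak sharpness over to variational inequalities. Their assumptions were relaxed by Xiu and Zhang [4] and by Zhou and Wang [5]. For monotone problems with a weakly sharp solution set, Al-Homidan, Ansari and Nguyen gave a short proof that does not require the sequence to converge (Theorem 4.2 in [6]). Zhao, Wang and Zhang introduced augmented weak sharpness and proved the criterion under that hypothesis, with no monotonicity or continuity of $F$ (Theorem 4 in [7]). The notion and the criterion were later extended to equilibrium problems in [8].

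The proof in [7] relies on two results about the projection onto a closed convex cone $T$. Necessity uses Moreau's decomposition [9],

$$w=P_T(w)+P_{T^\circ}(w).$$

Sufficiency uses the formula

$$\|P_T(w)\|=\max\{\langle w,d\rangle\mid d\in T,\ \|d\|\le1\},\tag{1}$$

known from the work of Calamai and Moré [10]. The proof of the monotone case in [6] also rests on (1).

We prove Theorem 4 of [7] without either result. The sharpness hypothesis provides a fixed margin $\alpha>0$, so the exact value (1) is not needed: an estimate with error $\alpha/2$ is enough. Such an estimate follows from the definition of a nearest point, tested at a single point. The other ingredient is to apply sharpness in the direction from a nearest solution to the iterate. That step is not new; we take it from [7], and it also appears in [6].

Section 2 recalls augmented weak sharpness and explains the role of the convexity of $S$. Section 3 contains the proof. We first fix the notation.

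The closed unit ball is $B$. For $C\subset\mathbb R^n$, the polar cone is

$$C^\circ=\{w\mid\langle w,d\rangle\le0,\ \forall d\in C\}.$$

If $C$ is nonempty and closed, $P_C(x)$ is the nonempty set of points of $C$ nearest to $x$. It is identified with its only element when $C$ is convex.

For $x\in C$, the tangent cone $T_C(x)$ consists of all limits of $(y^j-x)/\tau_j$ with $y^j\in C$ and $\tau_j\downarrow0$. The regular normal cone is

$$\hat N_C(x)=\{w\mid\langle w,y-x\rangle\le o(\|y-x\|)\ \text{as } y\to x,\ y\in C\}.$$

When $S$ is convex and $x\in S$, the tangent cone has the usual description (Theorem 6.9 in [11])

$$T_S(x)=\operatorname{cl}\{\lambda(y-x)\mid\lambda\ge0,\ y\in S\}.\tag{2}$$

It is then a closed convex cone, so it is closed under addition and the projection onto it is single-valued.

## 2. Augmented Weak Sharpness of the Solution Set

The hypothesis of the theorem is Definition 4 in [7].

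**Definition 1.** *Let $\bar S$ be closed, let $\{x^k\}\subset S$, and put $K=\{k\mid x^k\notin\bar S\}$. The set $\bar S$ is augmented weak sharp relative to $\{x^k\}$ if either $K$ is finite, or $K$ is infinite and there are a mapping $H:\bar S\to2^{\mathbb R^n}$ and a constant $\alpha>0$ with the following properties.*

*(a) For every $z\in\bar S$,*

$$\alpha B\subset H(z)+\big[T_S(z)\cap\hat N_{\bar S}(z)\big]^\circ.$$

*(b) For every choice of $z^k\in P_{\bar S}(x^k)$ and $v^k\in H(z^k)$, $k\in K$,*

$$\limsup_{k\in K,\,k\to\infty}\psi_k\ge0,\qquad\text{where }\ \psi_k=\frac{\langle F(x^k)-v^k,\,x^k-z^k\rangle}{\|x^k-z^k\|}.$$

The printed statement of Theorem 4 in [7] does not mention that $S$ is convex. However, both halves of its proof invoke convexity explicitly, and convexity is a standing assumption in [8]. The following example shows that the assumption cannot be omitted.

**Example 1.** Let $S=\{0,1\}\subset\mathbb R$, $F\equiv1$ and $x^k\equiv1$. Then $\bar S=\{0\}$ and $T_S(0)=T_S(1)=\{0\}$. Take $H(0)=\{1\}$ and $\alpha=1$. The polar cone in (a) is $\mathbb R$ and $\psi_k=0$, so Definition 1 is satisfied. Moreover, $P_{T_S(x^k)}(-F(x^k))=0$ for every $k$. Yet no $x^k$ is a solution.

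## 3. Finite Convergence

We now state Theorem 4 of [7], with its convexity assumption written out, and prove it.

**Theorem 1.** *For $VIP(F,S)$, let $S$ be convex, and let $\bar S$ be nonempty, closed, and augmented weak sharp relative to $\{x^k\}\subset S$. Then $\{x^k\}$ converges finitely to $\bar S$ if and only if*

$$\lim_{k\to\infty}P_{T_S(x^k)}\big(-F(x^k)\big)=0.\tag{3}$$

**Proof of Theorem 1.** Write $f^k=F(x^k)$ and $p^k=P_{T_S(x^k)}(-f^k)$. By the definition of the projection,

$$\|f^k+p^k\|^2\le\|f^k+d\|^2,\qquad\forall d\in T_S(x^k).\tag{4}$$

(Necessity) If $x^k\in\bar S$, then $\langle f^k,p^k\rangle\ge0$ by (2). Taking $d=0$ in (4) gives $\|p^k\|^2\le-2\langle f^k,p^k\rangle\le0$. Hence $p^k=0$ for all large $k$.

(Sufficiency) We show that (3) fails when $K$ is infinite. For $k\in K$, choose $z^k\in P_{\bar S}(x^k)$ and put $g^k=(x^k-z^k)/\|x^k-z^k\|$. By (2), $g^k\in T_S(z^k)$ and $-g^k\in T_S(x^k)$. Also $g^k\in\hat N_{\bar S}(z^k)$, because for $y\in\bar S$ the inequality $\|x^k-z^k\|^2\le\|x^k-y\|^2$ expands to $2\langle x^k-z^k,y-z^k\rangle\le\|y-z^k\|^2$.

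Applying (a) to $\alpha g^k$ therefore gives $v^k\in H(z^k)$ with $\langle\alpha g^k-v^k,g^k\rangle\le0$, that is,

$$\langle v^k,g^k\rangle\ge\alpha.\tag{5}$$

Taking $d=p^k-\alpha g^k\in T_S(x^k)$ in (4) and expanding gives

$$\langle f^k+p^k,g^k\rangle\le\alpha/2.\tag{6}$$

Subtracting (5) from (6), we obtain

$$\psi_k=\langle f^k-v^k,g^k\rangle\le-\langle p^k,g^k\rangle-\alpha/2\le\|p^k\|-\alpha/2.$$

By (b), $\limsup_{k\in K,\,k\to\infty}\|p^k\|\ge\alpha/2$, so (3) fails. □

**Remark 1.** *The derivation of (5) is that of [7]. The simplification lies in the two substitutions $d=0$ and $d=p^k-\alpha g^k$, which replace Moreau's decomposition and formula (1), respectively. The usual proofs of those results also start by perturbing a nearest point. They go on to derive the variational characterization of the projection by a limit argument, and then the orthogonality relation $\langle f^k+p^k,p^k\rangle=0$. Neither step is needed above.*

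The estimates in [7] implicitly give the lower bound $\alpha$ in place of $\alpha/2$. Theorem 1 does not need this constant, but a shorter step recovers it.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that $K$ is infinite, and let $\alpha$ be as in Definition 1. Then*

$$\limsup_{k\in K,\,k\to\infty}\big\|P_{T_S(x^k)}\big(-F(x^k)\big)\big\|\ge\alpha.$$

**Proof of Corollary 1.** For any $t>0$, take $d=p^k-tg^k$ in (4). The right side of (6) becomes $t/2$, so (5) gives $\psi_k\le\|p^k\|-\alpha+t/2$. Apply (b) and let $t\downarrow0$. □

**Remark 2.** *This bound is attained. Let $S=[0,\infty)$, $F\equiv1$ and $x^k=1/k$, so that $\bar S=\{0\}$. With $H(0)=\{1\}$ and $\alpha=1$, condition (a) reads $[-1,1]\subset(-\infty,1]$. For every $k$ we have $\psi_k=0$ and $p^k=-1$.*

## 4. Conclusions

We have reproved the finite convergence criterion of [7] for a convex feasible set and a nonempty closed solution set that is augmented weak sharp relative to the sequence. As in [7], the operator need not be continuous or monotone, the solution set need not be convex, and the sequence need not be bounded. Beyond the definitions, the proof uses only the description (2) of the tangent cone, the expansion of squared norms, and the Cauchy–Schwarz inequality.
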